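# Calibration of Jump-Diffusion Models: Sharp Time Exponents under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amzal, Ebguy and Roland calibrate jump-diffusions by minimizing a least-squares cost plus a relative entropy with an annealed particle system. We determine how fast any method can do this in the worst case. We consider one date, one maturity, a known volatility $\sigma$, and free jump intensities on a finite set of jump sizes, with sizes and total intensity bounded. Up to powers of the number of digits per input in the exponent, accuracy $\varepsilon$ can be reached in time $\exp(\varepsilon^{-1/2})$ and in time $\exp(\sigma^{-1})$. If the optimal loss is at most the entropy weight $\alpha$, it can also be reached in time $\exp(\alpha^{-1/4})$. Under the randomized exponential time hypothesis, a single family of examples shows that none of the exponents $1/2$, $1$ and $1/4$ can be lowered. The same examples show that it is NP-hard to decide whether call quotes on one stock are matched, to inverse polynomial accuracy, by some exponential Lévy model.

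*Keywords:* Calibration; Jump-Diffusion Model; Relative Entropy; Computational Complexity.

## 1. Introduction

A pricing model is usually selected by fitting it to liquid option quotes. For models with jumps, this fit is a non-convex problem with many local minima [5, 9]. Cont and Tankov [9, 10] stabilize it with a relative entropy penalty. Amzal, Ebguy and Roland [1] extend the penalized loss to joint series of stock and option prices, and minimize it with an annealed particle system. Their general bound [1, Theorem 4.3] calls for a number of particles exponential in the number of parameters and in the inverse temperature. They expect faster convergence from finer tuning and from a better use of the convexity brought by the entropy. We ask how far such improvements can go.

The difficulty is already present with a single observation date, where their problem takes the following form. Section 2 gives the details.

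**Definition 1.1. (Regularized calibration problem)** We are given call quotes $(K_i,\bar C_i)_{i\le I}$, weights $\omega_i\ge0$ with $\sum\omega_i\le1$, and a prior jump-diffusion with volatility $\sigma$. For a jump measure $\nu$, let $C^\nu$ be the model call price and $H(\nu)$ the relative entropy with respect to the prior. Put

$$L(\nu)=\sum_i\omega_i\,|C^\nu(K_i)-\bar C_i|^2+\alpha H(\nu),\qquad L^*=\min L .$$

An *$\varepsilon$-solution* is an admissible $\nu$ with $\sqrt{L(\nu)}\le\sqrt{L^*}+\varepsilon$.

Suppose that the jump sizes and the total intensity are bounded, and that the inputs have logarithmically many digits. Up to logarithmic factors in the exponent, Theorem 3.1 finds an $\varepsilon$-solution in time

$$\exp\big(\min\{\varepsilon^{-1/2},\ \sigma^{-1},\ \alpha^{-1/4}\}\big),$$

where the third term requires $L^*\le\alpha$. Our main result, Theorem 4.3, shows that the three exponents are simultaneously optimal under the randomized exponential time hypothesis (ETH). The number of jump sizes grows in our examples, so the lower bound does not concern a fixed parametric family.

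Earlier work on Lévy calibration treats existence and stability [10], and statistical accuracy as the strikes become dense [3, 21]. We know of no earlier computational lower bound. For one asset, consistency of call quotes with *some* arbitrage-free model is checked by simple inequalities [14]. The NP-hardness results of Bertsimas and Popescu [6] use many assets. Outside finance, embedding a stochastic matrix in a continuous-time chain is NP-hard [12]. For a fully specified finite distribution, Bausch and Cubitt [2] show that divisibility is decidable in polynomial time while decomposability is NP-hard. In our problem the distribution is one-dimensional and only partly observed.

The construction rests on a small identity: an at-the-money call has the same price after one or two steps of a binomial tree [11]. Hide a bit in each jump size, according to whether or not the jump carries an extra binomial step. Options that are sensitive to two jumps then compute logical ORs of these bits, and fitting them amounts to finding a vertex cover.

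Section 2 fixes the models. Section 3 presents the algorithm and quantifies the convexity gained from the entropy. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Pricing models and the regularized loss

### 2.1. Jump-diffusions

The spot and the maturity equal 1, and the interest rate is zero. Jumps are described by their multiplicative size, and $*$ denotes multiplicative convolution on $(0,\infty)$. For a finite signed measure $\pi$ with a first moment, put $c_\pi(K)=\int(z-K)^+\pi(dz)$. Then

$$c_{\pi*\rho}(K)=\int z\,c_\pi(K/z)\,\rho(dz).\tag{2.1}$$

For a random variable we write $c_Z(K)=\mathbb E(Z-K)^+$.

Given a measure $\nu$ of finite mass $|\nu|$, let $Z^\nu$ have law $e^{-|\nu|}\sum_{n\ge0}\nu^{*n}/n!$. With an independent Brownian motion $W$, the risk-neutral terminal price is

$$S^\nu=\exp\Big(\sigma W_1-\frac{\sigma^2}2-\int(z-1)\,d\nu\Big)\,Z^\nu ,$$

and $C^\nu=c_{S^\nu}$. More generally, an *exponential Lévy model* is any $S>0$ with $\mathbb ES=1$ and $\log S$ infinitely divisible. Its pricing error is

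$$\mathcal E(S)=\Big(\sum_i\omega_i\,|c_S(K_i)-\bar C_i|^2\Big)^{1/2}.$$

### 2.2. The entropy term and the input

The prior jump measure $\mu$ has $M$ atoms in $[1/3,3]$ and mass at most 1. The admissible set $\Gamma$ consists of the measures $\nu$ on these atoms with mass at most 1. Write $\nu_z$ for the mass at $z$. The relative entropy of the two processes on the time interval $[0,1]$ is [9]

$$H(\nu)=\frac1{2\sigma^2}\Big(\int(z-1)\,d(\nu-\mu)\Big)^2+\sum_z\Big(\nu_z\log\frac{\nu_z}{\mu_z}-\nu_z+\mu_z\Big).$$

We take $\sigma,\alpha,\varepsilon\in(0,1]$ and $\bar C_i\in[0,1]$. The *word length* of an instance is an integer $\ell$ such that $I,M\le2^\ell$ and every input is a binary fraction with at most $\ell$ digits.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute, and may change from line to line.

## 3. A calibration algorithm based on convex slices

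### 3.1. Slices of the parameter space

Partition the atoms into groups of consecutive atoms, called *cells*. A *slice of order $p\ge1$* is the set of $\nu\in\Gamma$ with prescribed moments $\int_Rz^jd\nu$, $0\le j\le p$, on every cell $R$. It is a polytope on which the total intensity and the drift are constant.

For $0<w\le1$, a slice of order 1 is *$w$-fine* if every cell is a single atom or has both diameter and mass at most $w$. Every $\nu\in\Gamma$ lies on a $w$-fine slice with $O(1/w)$ cells. Indeed, if the cells are formed greedily, any two consecutive cells together have diameter or mass greater than $w$.

**Proposition 3.1.** *There is $c_1\in(0,1]$ such that the following hold.*

1. *On a $w$-fine slice, every call price varies by at most $w^2$.*
2. *On a slice of order $p$ whose cells have diameter at most $\sigma/12$, every call price varies by at most $20\cdot2^{-p}$.*
3. *If $w^2\le c_1\sqrt\alpha$, then $L$ is convex on every $w$-fine slice that contains a point with $L\le4\alpha$.*

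**Proof.** Let $\nu$ and $\nu+g$ lie on the slice. Put $\nu^t=\nu+tg$, let $P_t$ be the law of $S^{\nu^t}$, and let $C_t=c_{P_t}(K)$. The intensity and drift do not depend on $t$, so differentiating the Poisson series gives $\dot P_t=g*P_t$. Since $P_t$ has mean one, (2.1) gives

$$|\dot C_t|\le\|c_g\|_\infty,\qquad|\ddot C_t|\le\|c_{g*g}\|_\infty .$$

(1) Only a cell whose convex hull contains $K$ contributes to $c_g(K)$. On a single-atom cell, $g=0$. On any other such cell, the integrals of $(z-K)^+$ against $\nu$ and $\nu+g$ both lie in $[0,w^2]$.

(2) We have $\dot C_t=\int\phi\,dg$ with $\phi(z)=\mathbb E(zS^{\nu^t}-K)^+$. The function $x\mapsto\phi(e^x)$ is the additive convolution of the $N(0,\sigma^2)$ density with a function lying between $0$ and $e^x$. It is therefore entire, with modulus at most $e^{1+\operatorname{Re}x}$ when $|\operatorname{Im}x|\le\sigma$. Thus $\phi$ is holomorphic and bounded by 10 on each disc of radius $\sigma/6$ centred in $[1/3,3]$. On each cell it is within $10\cdot2^{-p}$ of a polynomial of degree $p$, which $g$ annihilates. The total variation of $g$ is at most 2.

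(3) For $0<t<1$, put $Q=\sum_{g_z\ne0}g_z^2/\nu^t_z$. This is the second derivative of $H(\nu^t)$. Let $F(y)=g((y,\infty))$. Both $F$ and $c_g$ vanish outside the convex hulls of the cells. On the hull of $R$ they are bounded by $|g|(R)$. By Cauchy–Schwarz,

$$\|F\|_2^2,\ \|c_g\|_2^2\ \le\ w\sum_R|g|(R)^2\ \le\ w^2Q .$$

Integration by parts in (2.1) gives

$$c_{g*g}(K)=\int\Big(c_g(K/z)+\frac KzF(K/z)\Big)F(z)\,dz .$$

The integrand vanishes unless $z$ and $K/z$ both lie in $[1/3,3]$. Hence $|\ddot C_t|\le Cw^2Q$, and

$$\frac{d^2}{dt^2}L(\nu^t)\ge\big(\alpha-2Cw^2\,\mathcal E(S^{\nu^t})\big)\,Q .$$

By (1), $\mathcal E\le2\sqrt\alpha+w^2\le3\sqrt\alpha$ on the slice. It suffices to take $c_1\le1/(6C)$. ∎

Part (3) measures the convexifying effect of the entropy: it leaves only $O(\alpha^{-1/4})$ numbers to be searched over.

### 3.2. The algorithm and its running time

Enumerating moment profiles is a known device, used for example in [13]. The scale $\varepsilon^{-1/2}$ is the metric entropy of Lipschitz convex functions of one variable [8].

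**Algorithm 3.1. (Slice enumeration)** Choose one of three settings.

| Setting | Partitions | Order | Objective |
|---|---|---|---|
| (i) | all with at most $C/w$ cells, $w^2=\varepsilon/4$ | $1$ | $\alpha H$ |
| (ii) | one with $O(1/\sigma)$ cells of diameter at most $\sigma/12$ | $\ell+7$ | $\alpha H$ |
| (iii) | all with at most $C/w$ cells, $w^2=c_1\sqrt\alpha$ | $1$ | $L$ |

Let $u=2^{-C'\ell}$ for a large integer constant $C'$.

1. **Enumeration.** List the slices for which every $j$-th cell moment is a multiple of $u2^{-j\ell}$ in $[0,3^j]$.
2. **Descent.** Intersect each slice with $\{\nu:\nu_z\ge u\text{ for all }z\}$. If the result is nonempty, run $2^{O(\ell)}$ Frank–Wolfe steps on the objective.
3. **Selection.** Evaluate $\sqrt L$ at each output to within $\varepsilon/8$ and return the best one.

**Theorem 3.1. (Upper bounds)** *Algorithm 3.1 finds an $\varepsilon$-solution*

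- *in time $\exp(O(\varepsilon^{-1/2}\ell))$ in setting (i);*
- *in time $\exp(O(\sigma^{-1}\ell^3))$ in setting (ii);*
- *in time $\exp(O(\alpha^{-1/4}\ell))$ in setting (iii), provided $L^*\le\alpha$.*

**Proof.** In (i) and (iii) there are $M^{O(1/w)}$ partitions, each with $O(1/w)$ moments of $O(\ell)$ digits. In (ii) there are $O(\ell/\sigma)$ moments of $O(\ell^2)$ digits. So the number of slices satisfies the stated bounds.

A call price can be computed to accuracy $2^{-O(\ell)}$ in time $2^{O(\ell)}$, by rounding the log-jumps to a lattice and truncating the Poisson series. The same holds for derivatives along a slice, since $\dot C_t=\int z\,c_{P_t}(K/z)\,g(dz)$.

We use the following guarantee [17]. Suppose a convex function has second derivative at most $\Lambda$ along every segment of a polytope, parametrized by $[0,1]$. Then $t$ Frank–Wolfe steps, with linear subproblems solved to within $\Lambda/t$, give error $O(\Lambda/t)$. Here $\Lambda=O(1/u)$. Step 2 therefore takes time $2^{O(\ell)}$ per slice, and it reaches error $\varepsilon^2/16$ whenever the objective is convex.

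Multiply a minimizer of $L$ by $1-Mu$, and round each mass up to a positive multiple of $u$. Call the result $\nu^\circ\in\Gamma$. Prices are Lipschitz in $\nu$ for total variation, $x\log x$ is Hölder continuous, and all positive inputs are at least $2^{-\ell}$. So, for $C'$ large,

$$L(\nu^\circ)\le L^*+\min(\varepsilon^2/16,\alpha).$$

Some listed slice contains $\nu^\circ$ and satisfies the hypothesis of the corresponding part of Proposition 3.1. In (i) and (ii), $\mathcal E$ varies by at most $\varepsilon/4$ on it, and $H$ is convex. In (iii), $L$ is convex on it. In every case its output has $\sqrt L\le\sqrt{L^*}+3\varepsilon/4$. Selection loses at most $\varepsilon/4$ more. ∎

## 4. Complexity issues

### 4.1. Overview of existing hardness theorems

The *randomized ETH* states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$. Let $\tau(G)$ be the smallest size of a vertex cover of a graph $G$.

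**Theorem 4.1. (Gap vertex cover [15, 16, 18])** *There are constants $\Delta,\gamma,a>0$ with the following property. Given a graph $G$ with $n$ vertices and degrees at most $\Delta$, and an integer $0\le k\le n$, it is NP-hard to distinguish $\tau(G)\le k$ from $\tau(G)\ge k+\gamma n$. Under the randomized ETH, no bounded-error algorithm does so in time $\exp(O(n/\log^an))$.*

This standard statement combines the sparsification lemma [16], the quasi-linear PCP theorem [15], and the linear-size reductions of [18].

We need two further classical facts.

- A permutation of $\{0,\dots,2^b-1\}$ can be factored in polynomial time into $2b-1$ permutations, each of which can alter only one specified binary digit (Beneš [4]).
- Inserting two new vertices in an edge increases $\tau$ by exactly one (Poljak [20]).

### 4.2. The sum-graph formalism

Let $V\subset\{1,\dots,N\}$ and $\Sigma\subset V+V$, with $2v\notin\Sigma$ for all $v\in V$. The *sum graph* $G(V,\Sigma)$ joins $u,v\in V$ when $u+v\in\Sigma$. Sharp exponents require $N$ nearly linear in $n$ and $\Sigma$ very small. We obtain this by routing, as is done in the construction of short proofs [19].

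**Lemma 4.1.** *Given a graph $G$ with $n\ge2$ vertices and degrees at most $\Delta$, one can compute in polynomial time a sum graph and an integer $k_0$ such that*

$$n\le N=O(n\log^3n),\quad|\Sigma|=O(\log n),\quad\tau(G(V,\Sigma))=\tau(G)+k_0,\quad n+k_0\le|V|.$$

**Proof.** Add isolated vertices so that $n=2^b$. A *layer* is a labelled subset of $\{0,\dots,n-1\}$. To *link* two layers with sum $t$ is to join $i$ in the first to $i'$ in the second whenever $i+i'=t$. The first layer is the vertex set of $G$.

Split the edges greedily into at most $2\Delta$ matchings, and treat each matching separately. Choose a permutation that sends every matched pair to a pair with sum $n-1$, and factor it as above. Apply the factors in turn, starting from the set of matched vertices in the first layer.

For a factor $\pi$, the displacement $\pi(i)-i$ takes at most three values $t$, each with $|t|\le n/2$. If the current set is $U$, create a new layer $\pi(U)$ and, for each $t$, an intermediate layer

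$$\{n-1-i:\ i\in U,\ \pi(i)=i+t\}.$$

Link this layer to the current layer with sum $n-1$, and to the new layer with sum $n-1+t$. This joins each $i\in U$ to $\pi(i)$ by a path of length two and creates no other edge. After the last factor, link the last layer to itself with the odd sum $n-1$.

Every edge of $G$ has become a path with $4(2b-1)$ inner vertices. So $\tau$ has increased by $k_0=2(2b-1)|E(G)|$.

There are $P=O(\log n)$ layers and $O(\log n)$ links. Put $o_p=2Pp^2+p$ for $1\le p\le P$. This is a Sidon set: $o_p+o_{p'}$ determines $p+p'$ and $p^2+p'^2$, hence $\{p,p'\}$. Encode element $i$ of layer $p$ by $2no_p+i$. Encode a link between $p$ and $p'$ with sum $t$ by $2n(o_p+o_{p'})+t$, discarding links that create no edge. Since $0\le i+i',\,t<2n$, the resulting sum graph is exactly the graph just built. ∎

### 4.3. From a sum graph to option quotes

Fix a sum graph and an integer $0\le k\le|V|$. Put

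$$h=\frac1{1000N},\qquad q=e^h,\qquad z_j=e^{-1}q^{4j},\qquad K_s=e^{-2}q^{4s}.$$

Call $J_j=[z_j,z_{j+1}]$, $j\in\mathbb Z$, the *blocks*, and $\Omega_v=(z_v/q,z_vq)$, $v\in V$, the *windows*. The binomial step $\beta=(\delta_q+q\,\delta_{1/q})/(1+q)$ has mean one, and

$$c_\beta(1)=c_{\beta*\beta}(1)=\theta,\qquad\theta:=\frac{q-1}{q+1}\ge\frac h3 .\tag{4.1}$$

A *cluster measure* is a measure

$$\nu'=h\sum_{v\in V}\big(\delta_{z_v}*\rho_v+\delta_{z_{4N-v}}\big),$$

where each $\rho_v$ is a probability measure on $[1/q,q]$ with mean one. Its *bits* are $a_v=c_{\rho_v}(1)/\theta$, which lie in $[0,1]$ by convexity. For $U\subset V$, let $\nu_U$ be the cluster measure with $\rho_v=\beta$ on $U$ and $\rho_v=\delta_1$ elsewhere.

All cluster measures have mass $\lambda=2h|V|\le0.002$ and log-jumps in $[-1,-0.98]$. They share the drift factor $B=\exp\int(1-z)\,d\nu'\in[1,2]$. Their call functions $c_{\nu'}$ agree outside the windows.

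Let $\Sigma'=\Sigma\cup\{4N\}$ and $r=|\Sigma'|$. For $s\in\Sigma$, let $m_s$ be the number of edges with sum $s$, and put $m_{4N}=k$. For each $s\in\Sigma'$, the law of $Z^{\nu_\emptyset}$ has mass at least $e^{-\lambda}h^2m_s$ at $K_s$. Apply a binomial step to that amount of mass at each $K_s$, and let $\bar Z$ have the resulting law.

We quote the price $Bc_{\bar Z}(K)$ at the strike $BK$ for two families of $K$.

- The *grid strikes* are the $q^j$ with $-1.9\le jh\le1$, **except** the $z_v$ with $v\in V$. The strike $K=1$ has weight $h^2/6$, and the others have weight $h/6$.
- The *test strikes* are the $K_s$, $s\in\Sigma'$, each with weight $1/(2r)$. They satisfy $-2\le\log K_s\le-1.98$.

The weights sum to at most one. The quotes are free of arbitrage, because $B\bar Z$ is positive with mean one.

**Lemma 4.2.** *For a cluster measure $\nu'$, we have $c_{Z^{\nu'}}=c_{\bar Z}$ at the grid strikes, and*

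$$c_{Z^{\nu'}}(K_s)-c_{\bar Z}(K_s)=e^{-\lambda}\theta h^2K_s\,(T_s-m_s)\qquad(s\in\Sigma'),$$

*where*

$$T_{4N}=\sum_{v\in V}a_v,\qquad T_s\le\sum_{\{u,v\}\subset V:\ u+v=s}(a_u+a_v-a_ua_v)\quad(s\in\Sigma).$$

*Equality holds when $\nu'=\nu_U$.*

**Proof.** For $\log K\ge-2$,

$$e^\lambda c_{Z^{\nu'}}(K)=(1-K)^++c_{\nu'}(K)+\tfrac12c_{\nu'*\nu'}(K).\tag{4.2}$$

No quoted strike lies in a window, and the last term vanishes at the grid strikes. This proves the first claim.

Two clusters with indices $i,j$ contribute to $\nu'*\nu'$ a measure on $[K_{i+j}q^{-2},K_{i+j}q^2]$ with barycentre $K_{i+j}$. Its call price at $K_s$ depends on the $\rho_v$ only when $i+j=s$. For $s=4N$ the pairs are $\{v,4N-v\}$, which gives $T_{4N}$. For $s\in\Sigma$ the pairs are edges, and $T_s=\theta^{-1}\sum c_{\rho_u*\rho_v}(1)$.

Let $\rho_v^+=(1-a_v)\delta_1+a_v\beta$. The convex function $c_{\rho_v}$ agrees with $c_{\rho_v^+}$ at 1 and outside $(1/q,q)$. The latter function is affine on $[1/q,1]$ and on $[1,q]$, so $c_{\rho_v}\le c_{\rho_v^+}$. Applying (2.1) twice and then (4.1),

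$$c_{\rho_u*\rho_v}(1)\le c_{\rho_u^+*\rho_v^+}(1)=\theta(a_u+a_v-a_ua_v).$$

For $\nu_U$ we have $\rho_v=\rho_v^+$. ∎

The next lemma controls the effect of a diffusion or of small jumps.

**Lemma 4.3.** *Let $\pi$ be a measure on $(0,1]$ of mass at most 1 that gives mass at most $\Lambda h$ to each block. Let $\rho$ be the law of an integrable variable $e^\zeta$. Then*

$$\|c_{\rho*\pi}-c_\pi\|_\infty\le|\mathbb Ee^\zeta-1|+2\Lambda\,\mathbb E\big[|e^\zeta-1|(h+|\zeta|)\big].$$

**Proof.** Integrate the inequality

$$\big|(e^\zeta z-K)^+-(z-K)^+-(e^\zeta-1)z\mathbf 1_{z>K}\big|\le z\,|e^\zeta-1|\,\mathbf 1_{|\log(z/K)|\le|\zeta|}.\tag{4.3}$$

The set in the last indicator is covered by at most $2+|\zeta|/h$ blocks. ∎

As the prior we take $\mu=(\nu_\emptyset+\nu_V)/2$, which has $4|V|$ atoms.

**Proposition 4.1. (A cover gives a model)** *Let $U$ be a vertex cover of size $k$. Then $BZ^{\nu_U}$ matches all the quotes exactly. If $0<\sigma\le h/\log(1/h)$, then*

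$$\mathcal E(S^{\nu_U})\le C_1\sigma h,\qquad H(\nu_U)\le0.001,$$

*where $C_1\ge1$ is an absolute constant.*

**Proof.** Lemma 4.2 gives $T_s=m_s$ for all $s\in\Sigma'$. The drift term of the entropy vanishes, and the remaining term equals $h|V|\log2$.

Now multiply by $e^\zeta$ with $\zeta=\sigma W_1-\sigma^2/2$. Without its atom at 1, the law of $Z^{\nu_U}$ is the convolution of $\nu_U$ with a measure of mass at most one. It therefore gives mass $O(h)$ to each block. By Lemma 4.3, this part changes each price by $O(\sigma h)$.

By (4.3), the atom changes the price at $K=1$ by $O(\sigma)$, and this strike has weight $h^2/6$. At any other quoted strike it changes the price by at most $C\sigma\,\mathbb P(|\zeta|\ge h)^{1/2}=O(\sigma h)$. ∎

### 4.4. A general decoding result

The converse needs no restriction on the volatility, the jump sizes or the jump activity.

**Theorem 4.2. (A model gives a cover)** *There is $c_0>0$ such that, if an exponential Lévy model satisfies $\mathcal E(S)\le\eta\le c_0h^2$, then*

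$$\tau(G(V,\Sigma))\le k+Cr\eta/h^3 .$$

**Proof.** Put $Z=S/B$, $X=\log Z$ and $d=c_Z-c_{\bar Z}$. The choice of weights and Cauchy–Schwarz give

$$\sum_{\text{grid},\,K\ne1}d(K)^2\le\frac{6\eta^2}h,\qquad h\sum_{\text{grid}}|d(K)|\le C\eta,\qquad\sum_{s\in\Sigma'}|d(K_s)|\le2r\eta .\tag{4.4}$$

We shall replace $Z$ by $Z^{\nu'}$ for a cluster measure $\nu'$, changing the test prices by only $O(\eta)$.

*Step 1: coarse information on $X$.* We use static replication [7]. Let $f$ be a fixed $C^2$ function such that $f''$ vanishes unless $\log z\in[-1.8,-1.01]\cup[-0.95,0.95]$. Let $f_h$ be its piecewise affine interpolant on $q^{\mathbb Z}$. Then $f_h$ is an affine function plus a combination of calls at grid strikes with coefficients $O(h)$. Since $\mathbb EZ=\mathbb E\bar Z$, (4.4) gives

$$\mathbb Ef_h(Z)=\mathbb Ef_h(\bar Z)+O(\eta).$$

The variable $\log\bar Z$ equals 0 with probability $e^{-\lambda}$ and lies in $[-1,-0.98]$ with probability $\lambda e^{-\lambda}$. Otherwise it is below $-1.96$. Bounding indicators above and below by interpolants of fixed smooth steps, we get

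$$\mathbb P(|X|\le0.04)=e^{-\lambda}+O(\eta),\tag{4.5}$$

$$\mathbb P(-1.1\le X\le-0.84)=\lambda e^{-\lambda}+O(\eta),\tag{4.6}$$

$$\mathbb P(X>-0.84,\ |X|>0.04)=O(\eta).\tag{4.7}$$

Next choose $f\ge0$ equal to $(z-1)^2$ for $|\log z|\le0.6$, zero for $\log z\le-0.9$, convex on $[1,\infty)$, and affine for $\log z\ge0.9$. Then $f_h(\bar Z)=0$. By convexity, $f_h(e^x)\ge c(x^2+h|x|)$ for $|x|\le1/2$, and $f_h(e^x)\ge ce^x$ for $x>1/2$. Hence

$$\mathbb E\big[X^2+h|X|;\ |X|\le\tfrac12\big]+\mathbb E\big[Z;\ X>\tfrac12\big]=O(\eta).\tag{4.8}$$

*Step 2: the diffusion and the small jumps.* Write $X=X'+Y_++Y_-$ with independent terms, where $Y_+$ and $Y_-$ are the compound Poisson sums of the jumps above $0.1$ and below $-0.1$. Let $t_\pm$ be their intensities.

For $c_0$ small, (4.5) shows that $X$ lies in an interval of length $0.08$ with probability at least $0.995$. By conditioning, every independent summand of $X$ has the same property. Apply this to a thinning of $Y_\pm$ with intensity $t=\min(t_\pm,\log2)$. An interval of length $0.08$ cannot contain both zero and a nonzero value of this variable, so its probability is at most $e^{-t}$. It follows that $\mathbb P(Y_\pm=0)\ge0.995$.

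Consequently $\mathbb P(|X'|>1/2)\le0.015$. Restricting (4.8) to the event $Y_+=Y_-=0$ gives

$$\mathbb E\big[X'^2+h|X'|;\ |X'|\le\tfrac12\big]=O(\eta).$$

The jumps of $X'$ are bounded by $0.1$. So all its moments are finite, and its cumulants satisfy $|\kappa_3|\le0.1\kappa_2$ and $\kappa_4\le0.01\kappa_2$. With $u=\mathbb EX'^2=\kappa_2+\kappa_1^2$,

$$\mathbb EX'^4=\kappa_4+4\kappa_1\kappa_3+3\kappa_2^2+6\kappa_2\kappa_1^2+\kappa_1^4\le0.01u+0.4u^{3/2}+3u^2\le0.03u+5u^2 .$$

By Cauchy–Schwarz and Chebyshev,

$$\mathbb E\big[X'^2;\ |X'|>\tfrac12\big]^2\le\min(4u,\,0.015)\,(0.03u+5u^2)\le u^2/4 .$$

Thus $u\le O(\eta)+u/2$, so $u=O(\eta)$. The variable $\xi=X'\mathbf 1_{|X'|\le0.04}$ therefore satisfies

$$\mathbb P(\xi\ne X')=O(\eta),\qquad\mathbb E[\xi^2+h|\xi|]=O(\eta).\tag{4.9}$$

*Step 3: the large jumps.* Let $\Pi$ be the Lévy measure of $Y_++Y_-$. Suppose that $|X'|\le0.04$ and that there is exactly one large jump, of size above $-0.8$. Then the event in (4.7) occurs. Hence $\Pi((-0.8,\infty))=O(\eta)$.

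Delete these jumps and replace $X'$ by $\xi$. This changes $X$ with probability $O(\eta)$. The event in (4.5) now means that there is no jump, so the remaining intensity is $\lambda+O(\eta)$. The event in (4.6) requires exactly one jump, lying in $[-1.2,-0.8]$. So $\Pi([-1.2,-0.8])\ge\lambda-O(\eta)$.

It follows that $\Pi$ is within $O(\eta)$, in total variation, of a measure of mass $\lambda$ on $[-1.2,-0.8]$. Let $\nu$ be the image of that measure under the exponential. We can couple $Z$ with a product $e^\xi Z^\nu$ of independent factors so that they differ with probability $O(\eta)$. The product is bounded, so (4.8) gives $\mathbb E|Z-e^\xi Z^\nu|=O(\eta)$.

Let $\rho$ be the law of $e^\xi$, and put $\tilde\nu=\rho*\nu$. For $-2\le\log K\le-0.5$,

$$e^\lambda c_Z(K)=\mathbb Ee^\xi-K+c_{\tilde\nu}(K)+\tfrac12c_{\rho*\nu*\nu}(K)+O(\eta).\tag{4.10}$$

In logarithmic scale, $\tilde\nu$ is carried by $[-1.24,-0.76]$, and $\rho*\nu*\nu$ by $(-\infty,-1.56]$. Average (4.10) over the grid strikes with $\log K\in[-0.7,-0.5]$. By (4.4),

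$$\mathbb Ee^\xi=1+O(\eta).\tag{4.11}$$

Put $\psi=c_{\tilde\nu}-c_{\nu_\emptyset}$. At the grid strikes with $\log K\in[-1.5,-0.5]$, we now have $\psi=e^\lambda d+O(\eta)$. Summing over these strikes,

$$\sum\psi(K)^2\le C\eta^2/h .\tag{4.12}$$

The measures $\tilde\nu$ and $\nu_\emptyset$ have equal mass, so $\psi$ is constant for $\log K\le-1.24$. By (4.12) this constant is $O(\eta)$. In particular,

$$\psi(K_s)=O(\eta)\qquad(s\in\Sigma').\tag{4.13}$$

*Step 4: rounding to a cluster measure.* Consider the blocks $J_j\subset[e^{-1.5},e^{-0.5}]$. Let $\psi_j$ be the maximum of $|\psi|$ over the grid strikes in $J_j$, and put $\psi_j=0$ for other $j$. These strikes include $z_jq$, $z_jq^2$ and $z_jq^3$.

The function $\psi$ is convex on $J_j$, because $c_{\nu_\emptyset}$ is affine there. Hence $\psi\le\psi_j$ on the part of $J_j$ outside the windows. Also $\psi\ge-C\psi_j$ on all of $J_j$. To see this, extend the chord over $[z_jq^2,z_jq^3]$ to the left and the chord over $[z_jq,z_jq^2]$ to the right.

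For $v\in V$, let $\chi_v=(\psi-\psi_{v-1}-\psi_v)^+$ on $\Omega_v$ and $\chi_v=0$ elsewhere. Consider the function

$$K\mapsto h(z_v-K)^++\chi_v(K).$$

On $\Omega_v$ it differs by an affine function from $\max(c_{\nu_\emptyset},\,c_{\tilde\nu}-\psi_{v-1}-\psi_v)$, so it is convex there. Since $\chi_v$ is nonnegative and tends to zero at both ends of $\Omega_v$, it is convex everywhere. It is therefore the call function of a measure on $\overline\Omega_v$ with mass $h$ and barycentre $z_v$.

Thus $c_{\nu_\emptyset}+\sum_v\chi_v=c_{\nu'}$ for a cluster measure $\nu'$. On $\Omega_v$ we have $c_{\tilde\nu}-c_{\nu'}=\min(\psi,\psi_{v-1}+\psi_v)$, and outside the windows this difference equals $\psi$. For the blocks under consideration, it follows that

$$\Psi_j:=\sup_{J_j}|c_{\tilde\nu}-c_{\nu'}|\le C(\psi_{j-1}+\psi_j+\psi_{j+1}),\qquad\sum_j\Psi_j^2\le C\eta^2/h .\tag{4.14}$$

*Step 5: the two-jump prices.* Let $J_j$ meet the support of $\tilde\nu$. Its indicator is dominated by a trapezoid made of calls at $z_{j-1},\dots,z_{j+2}$ with coefficients $O(1/h)$. The trapezoid has $\nu'$-integral $O(h)$, so

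$$\tilde\nu(J_j)\le Ch+C(\Psi_{j-1}+\Psi_{j+1})/h .$$

There are $O(1/h)$ such blocks, and therefore

$$\sum_j\tilde\nu(J_j)^2\le Ch+C\eta^2/h^3\le Ch .\tag{4.15}$$

For $c_0$ small, (4.9) gives $\mathbb P(|\xi|\le h)\ge1/2$. Hence $\nu(J_j)\le2\tilde\nu(J_{j-1}\cup J_j\cup J_{j+1})$, and $\sum_j\nu(J_j)^2\le Ch$ as well. By Cauchy–Schwarz, $\nu*\nu$ gives mass $O(h)$ to each block.

Apply Lemma 4.3 to $\pi=\nu*\nu$, first with $\zeta=\xi$ and then with the sum of two independent copies of $\xi$. By (4.9) and (4.11), both $c_{\rho*\nu*\nu}$ and $c_{\tilde\nu*\tilde\nu}$ equal $c_{\nu*\nu}+O(\eta)$.

Next, (2.1) gives

$$c_{\tilde\nu*\tilde\nu}(K_s)-c_{\nu'*\nu'}(K_s)=\int z\,(c_{\tilde\nu}-c_{\nu'})(K_s/z)\,(\tilde\nu+\nu')(dz).$$

If $z\in J_j$, then $K_s/z\in J_{s-j-1}$. On the support of $\tilde\nu+\nu'$ we have $\log(K_s/z)\in[-1.24,-0.74]$. By Cauchy–Schwarz, (4.14) and (4.15), the integral is $O\big((\eta^2/h)^{1/2}h^{1/2}\big)=O(\eta)$.

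Together with (4.2), (4.10), (4.11) and (4.13), this proves

$$c_Z(K_s)=c_{Z^{\nu'}}(K_s)+O(\eta)\qquad(s\in\Sigma').$$

*Step 6: extracting a cover.* Lemma 4.2 and (4.4) now give $\sum_{s\in\Sigma'}|T_s-m_s|\le Cr\eta/h^3$. Select each vertex $v$ independently with probability $a_v$, and then add one endpoint of each uncovered edge. The expected size of this cover is at most

$$\sum_va_v+\sum_{\text{edges }\{u,v\}}(1-a_u)(1-a_v)\le T_{4N}+\sum_{s\in\Sigma}(m_s-T_s)\le k+Cr\eta/h^3 .\qquad∎$$

### 4.5. The lower bounds

**Theorem 4.3. (Optimality of the three exponents)** *Assume the randomized ETH. There is a constant $A$ such that no algorithm finds an $\varepsilon$-solution with probability at least $2/3$, in time $\exp(O(D/\log^AD))$, for all large $D$ and all instances with*

$$\varepsilon=D^{-2},\quad\sigma=D^{-1},\quad\alpha\ge D^{-4},\quad L^*\le\alpha,\quad I,M\le D,\quad\ell\le A\log D .$$

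*In particular, none of the exponents $1/2$, $1$ and $1/4$ in Theorem 3.1 can be lowered, even if $\ell$ is raised to a higher fixed power.*

On these instances, Theorem 3.1 gives time $\exp(O(D\log D))$.

**Proof.** Suppose that such an algorithm exists, with $A\ge a+8$ large. Take an instance of Theorem 4.1 with $n$ large. Apply Lemma 4.1, replace $k$ by $k+k_0$, and build the quotes and the prior of Section 4.3. Then $n\le1/h=O(n\log^3n)$ and $r=O(\log n)$.

Choose $D$ and $\sqrt\alpha$ to be integer powers of two with

$$h^{-1}\log^5n\le D<2h^{-1}\log^5n,\qquad2C_1h/D\le\sqrt\alpha<4C_1h/D .$$

Put $\sigma=1/D$ and $\varepsilon=D^{-2}$. Then $\varepsilon\le\sqrt\alpha$, $I,M\le D$ and $\sigma\le h/\log(1/h)$.

Round the strikes, quotes, weights, atoms and prior masses down to $C\log D$ digits. These digits are computable in polynomial time from the formulas above. We identify $\nu_U$ with the measure having the same density, equal to 0, 1 or 2, with respect to the rounded prior. Every call price lies in $[0,1]$ and is 1-Lipschitz in the strike, and $C^\nu$ is Lipschitz in the atoms and masses. So, for $C$ large, rounding changes each pricing error considered below, and $H(\nu_U)$, by at most $D^{-3}$.

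Run the algorithm for its allotted time. If it returns some $\nu\in\Gamma$, estimate $\mathcal E(S^\nu)$ to within $\sqrt\alpha/2$, which takes time polynomial in $D$. Accept if the estimate is at most $2.5\sqrt\alpha$, and reject in all other cases.

If the sum graph has $\tau\le k$, it has a cover of size exactly $k$. Proposition 4.1 then gives $L^*\le\alpha$. Every $\varepsilon$-solution has $\mathcal E\le2\sqrt\alpha$, so we accept with probability at least $2/3$.

Conversely, if we accept, some exponential Lévy model has error at most $\eta=4\sqrt\alpha$ on the unrounded quotes. Here $\eta=O(h^2/\log^5n)\le c_0h^2$. Theorem 4.2 gives

$$\tau\le k+O\Big(\frac r{h\log^5n}\Big)=k+O\Big(\frac n{\log n}\Big)<k+\gamma n .$$

We have thus solved the gap problem. Since $n\le D=O(n\log^8n)$, the total time is $\exp(O(n/\log^an))$, which contradicts Theorem 4.1. ∎

**Corollary 4.1. (Recognizing Lévy prices)** *Fix $p>3$. Given $I$ call quotes with one maturity on one stock, it is NP-hard to distinguish between the following cases.*

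- *Some compound Poisson model matches every quote to within $I^{-p}$.*
- *Every exponential Lévy model misses some quote by more than $I^{-3}$.*

*This holds even when the quotes are within $I^{-p}$ of arbitrage-free prices.*

**Proof.** Use the same quotes, rounded to $O(p\log I)$ digits. Their number satisfies $I\ge1/h$. If $\tau\le k$, Proposition 4.1 gives the first case. If the second case fails, some model has error at most $2h^3$ on the unrounded quotes. Theorem 4.2 then gives $\tau\le k+O(\log n)<k+\gamma n$. ∎

### 4.6. Consequences for particle calibration

Theorem 4.3 covers every implementation of the particle algorithms of [1] whose running time is polynomial in $D$ and in the number of utility evaluations. Under the randomized ETH, no choice of kernels, cooling schedule, resampling rule or dynamic truncation brings that number down to $\exp(O(D/\log^AD))$ on these instances.

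Historical data do not remove the obstacle. We may take the historical law to be the prior, which is part of the input. A return series then contains nothing that the algorithm could not simulate by itself.

These are worst-case statements. The examples have a small volatility and carefully chosen strikes and weights. The small volatility is unavoidable: for fixed $\sigma$, Theorem 3.1 gives time $\exp(O(\ell^3))$, which is quasi-polynomial when $\ell$ is logarithmic in the input size.

## 5. Conclusion

For one date and one maturity, with bounded jumps and intensity, the worst-case cost of entropy-regularized calibration is governed by $\varepsilon^{-1/2}$, by $\sigma^{-1}$ and, when $L^*\le\alpha$, by $\alpha^{-1/4}$. In that regime the entropy does convexify the loss, as anticipated in [1], once $O(\alpha^{-1/4})$ suitable moments are fixed. Under the randomized ETH, the cost of the remaining search can be reduced only by logarithmic factors in the exponent.

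The lower bound applies to any method for joint calibration over this class of models, since the joint problem contains the one-date problem. We have not proved matching upper bounds for several dates or for stochastic volatility.
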